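# Asynchronous iterations under perpetual churn

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamic asynchronous iteration is convergent if it finds the right answer whenever its configuration stays fixed for long enough. This promises nothing when the changes never pause. We ask how much extra memory is needed to ensure that, even then, every reported answer is right for some combination of recent local inputs. We study deterministic finite-state iterations whose messages may be delayed, lost, reordered or duplicated, on a fixed connected network of bounded degree with $n$ nodes and treewidth $\tau$. Suppose that a task has a convergent iteration with $b$ bits per node, where $b$ is at least a sufficiently large multiple of $\log n$. If nodes may abstain during churn, the worst-case cost of the stronger guarantee lies between $\Omega(\tau b)$ and $O(\tau b\log(2n/\tau))$ bits. If they may not, it is $2^{\Theta(b)}$ bits, even on two nodes. On some networks the cost of comparing a shortest-path distance with a threshold rises from $O(\log n)$ to $\Theta(n\log n)$ bits. If only the set of participants changes, a cost of $O(1)$ bits can still rise to $\Omega(\sqrt n/\log n)$.

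## 1 Introduction

Let $G$ be a network in which each node $i$ holds a local input $a_i$, such as its link costs or its routing policy. Many protocols iterate a function
$$F^a=(F_1^{a_1},\dots,F_n^{a_n})$$
until it reaches a fixed point, from which each node reads off its answer. Üresin & Dubois [1] gave conditions under which this works despite unreliable communication. Daggitt & Griffin [2] extended the theory to "always on" protocols, in which the function and the participants change from one *epoch* to the next. Their notion of correctness is that every sufficiently long epoch ends in the appropriate fixed point.

An epoch ends as soon as anything changes anywhere, so a large system may never have a long one. Most changes are nevertheless irrelevant to any given question. If a destination is reachable however the unstable routers are configured, one would hope that it is eventually reported as reachable. Convergence does not imply this. We therefore ask whether a convergent iteration can be made trustworthy during churn, and at what cost in memory.

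We call an iteration *sound* if every answer it reports is right for some combination of recent local inputs, and *decisive* if in addition it keeps reporting answers. Consider a fixed bounded-degree network, and the tasks that have convergent iterations with $b$ bits per node, for $b$ at least a large multiple of $\log n$. In the worst case over these tasks:

- soundness multiplies the memory by the treewidth of the network, up to a logarithmic factor. That factor disappears for trees, square grids and expanders;
- decisiveness makes the memory exponential in $b$, whatever the network.

Section 2 recalls the model and discusses earlier work. Section 3 defines the two guarantees. Section 4 proves the bounds, which are collected in Theorem 5, and then treats shortest paths and changing participants. Section 5 lists the remaining gaps.

## 2 Dynamic asynchronous iterations

### 2.1 Model

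Throughout, $G=(V,E)$ is a connected graph with $n\ge2$ nodes, maximum degree at most $\Delta$ and treewidth $\tau$. We write $N[U]$ for a set $U$ together with its neighbours. A *box* is a product of non-empty sets, one for each node. Logarithms are binary.

We use the model of [2], with the requirement that each node acts on local information. All nodes participate until Section 4.6.

**Definition 1 (Task).** A *task* gives each node a finite non-empty set of inputs $\Sigma_i$ and a function $f_i$ on the set of *configurations* $\Sigma=\prod_i\Sigma_i$. The value $f_i(a)$ is the answer that node $i$ should report in configuration $a$.

When we describe a task, nodes with no stated input have only one, and nodes with no stated answer have a constant one.

**Definition 2 (Iteration).** An *iteration* gives each node $i$:

- a finite set of states $S_i$;
- an update function $F_i^c:\prod_{j\in N[i]}S_j\to S_i$ for every $c\in\Sigma_i$;
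- an output function $o_i$ on $S_i$, which returns an answer or the symbol "?".

It *uses $b$ bits* if $|S_i|\le2^b$ for all $i$. We write $S=\prod_iS_i$ and $F^a=(F_i^{a_i})_{i\in V}$.

A node's state is both its whole memory and the message that it sends. Iterations may be tailored to the network and the task, and local computation is free.

A *schedule* specifies for each time $t$ the active nodes $\alpha(t)$ and the configuration $\gamma(t)$. For $t\ge1$ it also specifies the time $\beta(t,i,j)<t$ at which node $j$ sent the value that node $i$ is using. An initial state $\delta^0\in S$ then determines a *run*:
$$\delta_i^t=\begin{cases}\delta_i^{t-1}&\text{if }i\notin\alpha(t),\\[2pt] F_i^{\gamma_i(t)}\big((\delta_j^{\beta(t,i,j)})_{j\in N[i]}\big)&\text{otherwise.}\end{cases}$$
The epochs are the maximal periods on which $\gamma$ is constant. A step is *synchronous* if $\alpha(t)=V$ and $\beta(t,i,j)=t-1$ for all $i,j$.

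### 2.2 Correctness

**Definition 3 (Pseudocycle).** A period $[t_1,t_2]$ is a *pseudocycle* if every node $i$ is active at some time $t\in(t_1,t_2]$ such that $\beta(t',i,j)\ge t_1$ for all $j$ and all $t'\ge t$. A period *contains $K$ pseudocycles* if it can be cut into $K$ consecutive ones.

Unlike the dynamic pseudocycles of [2], these may span many epochs.

**Definition 4 (Convergent iteration).** An iteration is *convergent* for a task if:

1. every $F^a$ has a fixed point $x^*(a)$ with $o_i(x_i^*(a))=f_i(a)$ for all $i$;
2. there is a $K\ge1$ such that, in every run, $\delta^{t_2}=x^*(a)$ whenever $[t_1,t_2]$ contains $K$ pseudocycles and $\gamma=a$ throughout it.

This is convergence in the sense of [2], over all states and configurations. A smaller valid set of initial states can be handled by taking it as $S$. Synchronous runs show that $(F^a)^K(x)=x^*(a)$ for all $x$, so the fixed point is unique.

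We shall use the following immediate consequence of Definition 3.

**(P)** If $[t_1,t_2]$ is a pseudocycle and $t\ge t_2$, then $\delta_i^t$ was computed at a time in $(t_1,t]$ from states held at times in $[t_1,t)$.

Our iterations divide their states into *registers*. If the dependencies among some registers are acyclic, the *depth* of one of them is the number of registers in the longest chain ending in it. By (P), once everything else that they read is stable, a register of depth $h$ is stable after $h$ further pseudocycles.

### 2.3 Existing results

The contraction conditions of [1, 2] imply convergence, and have been applied to routing in [3]. Dolev et al. [4] prove lower bounds on the message size needed to compute a function of fixed inputs in a related model. These results all concern inputs that have stopped changing.

Our notion of a right answer follows the validity conditions of Bawa et al. [5] for aggregate queries under churn. It is also related to hazard-free circuits, whose output must not depend on irrelevant unstable inputs. Ikenmeyer et al. [6] showed, using monotone circuit lower bounds, that removing hazards can increase circuit size exponentially. Lemma 3 below is an analogue of their connection for iterations.

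From there, Theorem 3 follows an established route for monotone lower bounds: lifting [7, 8, 9], combined with the hardness of parity constraints on graphs of large treewidth [10]. We claim no new circuit lower bound. Theorem 4 needs a different adversary, since its task has a small sound iteration.

### 2.4 Motivations for a stronger guarantee

Let a source be joined to a destination through each of two relays. Suppose that the destination always enables exactly one of its two links, but keeps changing which. Under a distance-vector protocol, each relay may happen to hear from the destination only while its own link is disabled. The source then reports "unreachable" forever, although the destination is reachable at every instant and pseudocycles keep passing.

## 3 Correctness under churn

We cannot demand that each answer be right for a configuration that actually occurred. A schedule can activate nodes one at a time and give node $i$ the input $a_i$ whenever it is active. The run is then the same as if the configuration were always $a$, even if it never is. The following combinations must therefore be allowed.

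**Definition 5 (Mixture).** A configuration $a$ is a *mixture* of the period $[t_1,t_2]$ if for every node $i$ there is a $t\in[t_1,t_2]$ with $\gamma_i(t)=a_i$.

**Definition 6 (Sound and decisive iterations).** A convergent iteration is *sound* if there is a $K$ with the following property. In every run, if $[t_1,t_2]$ contains $K$ pseudocycles, then each output $o_i(\delta_i^{t_2})$ is either "?" or equals $f_i(a)$ for some mixture $a$ of $[t_1,t_2]$. It is *decisive* if the same holds with "?" excluded.

A sound iteration may abstain during churn, but being convergent it must answer in long epochs. For a yes/no question, decisiveness says that whenever all the mixtures have the same answer, that answer is reported.

Let $\mathrm{snd}(G,b)$ be the least $B$ such that every task on $G$ with a convergent iteration using $b$ bits has a sound iteration using $B$ bits. Define $\mathrm{dec}(G,b)$ likewise for decisive iterations.

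## 4 Results

### 4.1 Convergent iterations can be repaired

To obtain soundness we check the fixed point along a tree, so that each node's input enters the check only once. This is the join-tree method of constraint satisfaction [11]. Routing a shallow decomposition through the network is familiar from distributed certification [12].

For $U\subseteq V$, let $e(U)$ be the number of links leaving $U$, and let $\partial U$ be the set of their endpoints.

**Definition 7 (Routed tree).** A *routed tree* is a tree whose leaves are the nodes of $G$. Each of its vertices is hosted at a node, with each leaf hosted at itself. Each of its edges is routed along a simple path in $G$, possibly of length zero, between the two hosts. An edge that splits the leaves into $U$ and $V\setminus U$ has weight $|\partial U|$. The *load* is the largest total weight of the paths that contain any one node.

**Lemma 1.** *There is a routed tree with load at most $16\Delta(\tau+1)\log(2n/\tau)$.*

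*Proof.* In a graph of treewidth at most $\tau$ with non-negative node weights, one can delete at most $\tau+1$ nodes so that each remaining component has at most half of the weight [13, Lemma 7.19].

We define connected *clusters* recursively, starting from $V$. Given a cluster $C$, put $W=C$ if $|C|\le2(\tau+1)$. Otherwise apply the above fact twice, to find $W\subseteq C$ with $|W|\le2(\tau+1)$ such that each component of $G[C]-W$ has at most half of the nodes of $C$ and meets at most half of the links leaving $C$. The children of $C$ are the nodes of $W$, as leaves, and these components, as clusters. Host $C$ at any of its nodes, and route the edges to its children within $G[C]$.

A child cluster $C'$ has $e(C')\le e(C)/2+2\Delta(\tau+1)$. By induction, every cluster has $e(C)\le4\Delta(\tau+1)$. A link between different children of $C$ has an endpoint in $W$, so summing over the children $U$ gives
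$$\sum_U|\partial U|\le2\sum_Ue(U)\le2\big(e(C)+2\Delta|W|\big)\le16\Delta(\tau+1).$$
Cluster sizes at least halve at each level, and the recursion stops at size $2(\tau+1)$. Each node therefore lies in at most $1+\log(n/(\tau+1))\le\log(2n/\tau)$ clusters. ∎

**Lemma 2.** *If $G$ has a routed tree with load $\lambda$, then $\mathrm{snd}(G,b)\le(1+4\lambda)b$ for all $b\ge1$.*

*Proof.* Run the given convergent iteration $F$ unchanged, and add the following registers.

Consider each tree edge in each direction, and call the set $U$ of leaves behind such an arc its *side*. Every node on the arc's path gets a register, which holds either *fail* or an element of $\prod_{j\in\partial U}S_j$. This takes at most $2|\partial U|b$ bits, which gives the stated total. Each register on the path copies its predecessor, and the first is updated as follows.

*Case 1: the arc leaves a leaf $i$.* Here $\partial U=N[i]$. Node $i$ reads its view $v$ of the states of $F$ on $N[i]$, and its current input $c$. It writes $v$ if $F_i^c(v)=v_i$, and *fail* otherwise.

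*Case 2: the arc leaves an internal vertex.* The host reads the last registers of the arcs entering along the other tree edges. Their sides $U_1,\dots,U_l$ partition $U$, so $\partial U\subseteq\bigcup_h\partial U_h$. If none holds *fail* and they agree wherever they overlap, the host writes their union restricted to $\partial U$. Otherwise it writes *fail*.

Node $i$ holds the first register of the arc leaving its leaf and the last register of the arc entering it. If both hold the same $v\neq\textit{fail}$, it outputs $o_i(v_i)$. Otherwise it outputs "?".

The dependencies among the new registers are acyclic. Let $D$ be their greatest depth. Once $F$ has reached $x^*(a)$ in an epoch, after $D$ more pseudocycles every register holds the relevant restriction of $x^*(a)$. The new iteration is therefore convergent.

For soundness, take consecutive pseudocycles with endpoints $t_0<\dots<t_D$, and let $A$ be the box of mixtures of $[t_0,t_D]$. Call an assignment to $\partial U$ *justified for $U$* if it extends to an assignment $v$ to $N[U]$ such that every $i\in U$ has some $c\in A_i$ with $F_i^c(v)=v_i$.

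If $U$ and $U'$ are disjoint, then $N[U]\cap N[U']\subseteq\partial U\cap\partial U'$. Indeed, a node of $N[U]\setminus\partial U$ lies in $U$ together with all its neighbours. Hence, if justified assignments for disjoint sides agree on their overlaps, their extensions can be glued together.

It follows from (P), by induction on $h$, that throughout $[t_h,t_D]$ each register of depth $h$ holds *fail* or an assignment justified for its side. Suppose that node $i$ does not abstain at time $t_D$. Gluing the extensions for $\{i\}$ and $V\setminus\{i\}$ gives a fixed point of $F^a$ for some $a\in A$. By uniqueness this is $x^*(a)$, so the output is $f_i(a)$. ∎

Together these lemmas prove the first upper bound.

**Theorem 1.** *For all $b\ge1$, $\mathrm{snd}(G,b)=O(\Delta\tau b\log(2n/\tau))$.*

Some networks have better routed trees. If $G$ is a tree, attaching a new leaf to each node gives load $O(\Delta)$. If $G$ is a square grid, repeatedly halving the longer side gives load $\sum_hO(\sqrt{n/2^h})=O(\sqrt n)=O(\tau)$.

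**Theorem 2.** *For all $b\ge1$, $\mathrm{dec}(G,b)\le nb\,2^{(\Delta+1)b}$.*

*Proof.* The table of $F_i^c$ takes at most $b\,2^{(\Delta+1)b}$ bits. Give every node one register for each $i$, ranging over the tables $\{F_i^c:c\in\Sigma_i\}$. Node $i$ writes its current table, and the others copy it along a spanning tree rooted at $i$. The registers of a node $j$ always describe some $F^a$, and $j$ outputs $o_j(x_j^*(a))$, which depends only on the tables. By (P), after $n$ pseudocycles $a$ can be taken to be a mixture of that period. ∎

### 4.2 Lemmas for the lower bounds

The first lemma turns soundness into a property that does not mention schedules.

**Lemma 3.** *Let $F$ be sound, let $A\subseteq\Sigma$ be a box, and let $a^0\in A$. Let $R(A)$ be the smallest box of states that contains $x^0=x^*(a^0)$ and is closed under $F^a$ for every $a\in A$. Then $o_i(s)\in f_i(A)\cup\{?\}$ for all $i$ and all $s\in R_i(A)$.*

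*Proof.* Consider finite runs that start at $x^0$, use only configurations in $A$, and let each node read its own state without delay. Call such a run an *excursion* if it ends with a synchronous step that leaves it in state $x^0$. By convergence, any such run can be extended to an excursion by synchronous steps under $a^0$. Excursions can be concatenated by shifting times.

Let $R'_i$ be the set of states that node $i$ holds in some excursion. Take $c\in A_i$, and $s_j\in R'_j$ for $j\in N[i]$. Concatenate excursions in which the neighbours $j$ of $i$ hold $s_j$. Then follow a further excursion until $i$ holds $s_i$. Now activate $i$ with input $c$, delivering the old messages $s_j$. This shows that $F_i^c((s_j)_j)\in R'_i$. Hence $\prod_iR'_i$ is closed, and so contains $R(A)$.

Given $s\in R_i(A)$, repeat forever an excursion in which $i$ holds $s$. Each repetition is a pseudocycle, and all mixtures lie in $A$. As $s$ occurs at arbitrarily late times, soundness gives the result. ∎

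The second lemma is a lifting theorem in the style of [7, 8, 9]. We prove it in the form that we need. The proof uses Razborov's method of approximations [14] and Rossman's use of Janson's inequality to find sunflowers [15].

We use that inequality in the following form [16, Theorem 2.14]. Suppose that each of a set of independent bits has a prescribed value, and that each of several events says that a certain non-empty subset of the bits take their prescribed values. Let $\mu$ be the sum of the probabilities of the events. Let $\sigma$ be the sum of the joint probabilities over ordered pairs of events that share a bit, including equal pairs. Then the probability that none occurs is at most $\exp(-\mu^2/(2\sigma))$.

Let $J$ and $Q_0$ be sets of sizes $d\ge1$ and $m$. A *colouring* is a tuple $y$ of maps $y_j:Q_0\to\{0,1\}$ for $j\in J$. Let $Y$ be the set of colourings, with the uniform measure. For $\xi\in Q_0^J$, write $y(\xi)=(y_j(\xi_j))_{j\in J}$.

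**Lemma 4.** *Let $m\ge(9d)^8$ and $M\ge1$, and let $\mathcal Z$ be a family of at most $M$ subsets of $Y$. There are $\xi\in Q_0^J$ and $Y^*\subseteq Y$ such that:*

1. *every $z\in\{0,1\}^J$ equals $y(\xi)$ for some $y\in Y^*$;*
2. *for every $Z\in\mathcal Z$, membership in $\widehat Z=\{y(\xi):y\in Z\cap Y^*\}$ is decided by a decision tree that queries at most $w=2\log M/\log m$ coordinates.*

*Proof.* If $M>m^d$ then $w>d$, and $Y^*=Y$ works for any $\xi$. So assume that $M\le m^d$, and put $\varepsilon=m^{-3d}$ and $\kappa=24d^2\ln m$.

A *pattern* $\pi$ assigns a value $c_j\in Q_0$ and a bit $z_j$ to each of some coordinates $j$. Let $[\pi]$ be the set of colourings with $y_j(c_j)=z_j$ at all these coordinates. There are $(2m+1)^d$ patterns.

*Step 1: choosing $Y^*$.* Start with $Y^*=Y$. While some set $Z\cap Y^*\cap[\pi]$ is non-empty and has measure at most $\varepsilon$, delete it from $Y^*$. Each pair $(Z,\pi)$ is used at most once, so the measure deleted is at most
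$$M(2m+1)^d\varepsilon<2^{-d}.$$
Every $[\pi]$ therefore still meets $Y^*$, which gives (1) for every $\xi$.

*Step 2: counting extensions.* Fix $Z\in\mathcal Z$. Call $\pi$ *void* if $Z\cap Y^*\cap[\pi]=\emptyset$. A *minimal extension* of a non-void $\pi$ is a pattern that is minimal among the void patterns containing $\pi$. We claim that at most $(2d\kappa)^t$ minimal extensions of $\pi$ have exactly $t$ new coordinates.

There are at most $(2d)^t$ choices for the set $L$ of new coordinates and their bits. Fix these, and suppose that more than $\kappa^t$ vectors in $Q_0^L$ give minimal extensions. Choose a maximal $L_0\subseteq L$ such that more than $\kappa^{t-|L_0|}$ of these vectors have a common restriction to $L_0$. Let $\mathcal G$ be the set of those with that restriction, and let $\pi'$ be the corresponding extension of $\pi$ to $L_0$. Then $u=|L\setminus L_0|\ge1$. By maximality, at most $\kappa^{-l}|\mathcal G|$ members of $\mathcal G$ take given values on $l$ given coordinates of $L\setminus L_0$.

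Condition on $[\pi']$. For each member of $\mathcal G$, consider the event that $y$ satisfies the corresponding extension. Each has probability $2^{-u}$, and two whose vectors agree in exactly $l$ coordinates of $L\setminus L_0$ have joint probability $2^{l-2u}$. Hence
$$\frac{\sigma}{\mu^2}\le\sum_{l=1}^u\binom ul\Big(\frac2\kappa\Big)^l\le e^{2d/\kappa}-1\le\frac{4d}\kappa .$$
By Janson's inequality, the probability that none occurs is at most $e^{-\kappa/(8d)}=\varepsilon$. The extensions are void, so $Z\cap Y^*\cap[\pi']$ has measure at most $\varepsilon$. By Step 1 it is empty. Thus $\pi'$ is void, which contradicts minimality and proves the claim.

*Step 3: the decision trees.* Given $\xi$, we have $z\notin\widehat Z$ exactly when the total pattern $(\xi,z)$ is void. The tree keeps the restriction $\pi$ of $(\xi,z)$ to the coordinates queried so far. It rejects if $\pi$ is void. It accepts if no total pattern $(\xi,z')$ containing $\pi$ is void. Otherwise $\pi$ has a minimal extension whose values agree with $\xi$, and the tree queries its new coordinates and repeats.

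The successive patterns form a *chain*. By this we mean a sequence that starts with the empty pattern, in which each term comes from a minimal extension of the previous term by changing some, possibly none, of the new bits. This notion does not depend on $\xi$. Since $t$ has $2^{t-1}$ compositions, Step 2 shows that at most $2^{t-1}(4d\kappa)^t$ chains end in a pattern with $t$ coordinates. A uniformly random $\xi$ agrees with the values of such a chain with probability $m^{-t}$.

As $\ln m\le3m^{1/8}$, we have $8d\kappa\le576d^3m^{1/8}\le\sqrt m$. Over all $Z$, the expected number of chains that agree with $\xi$ and have more than $w$ coordinates is therefore at most
$$\frac M2\sum_{t>w}m^{-t/2}<Mm^{-w/2}=1.$$
Some $\xi$ agrees with none of them, which gives (2). ∎

In both applications $Q=\{0,\dots,2^k-1\}$ and $Q_0=Q\setminus\{0,1\}$. We extend every colouring to $Q$ by setting $y_j(0)=0$ and $y_j(1)=1$.

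### 4.3 Soundness costs a factor of the treewidth

**Definition 8 (Agreement task).** Let $H$ be a connected graph on at least two of the nodes of $G$, with maximum degree at most $\Delta$. Its edges need not be links of $G$. Let $E_i$ be the set of edges of $H$ at node $i$. In the *agreement task*, the input of $i$ is an element of $Q^{E_i}$. A designated node $r$ must report 1 if the two ends of every edge of $H$ give it the same value, and 0 otherwise.

For $H=G$ there is a convergent iteration using $\Delta k+1$ bits. Each node publishes its input and a flag. The flag says that the node agrees with its neighbours, and that the flags of its children in a spanning tree rooted at $r$ are set.

We use the following parity constraints. Put $\chi_i=1$ for one node of $H$ and $\chi_i=0$ for all other nodes. A vector $z\in\{0,1\}^{E(H)}$ *violates* $i$ if $\sum_{e\in E_i}z_e\not\equiv\chi_i\pmod2$. Summing over $i$ shows that every $z$ violates some node of $H$.

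**Theorem 3.** *Let $H$ have treewidth $\tau_H$, and let $k\ge8\log(9\Delta n)+1$. If a sound iteration for the agreement task uses $B$ bits, then*
$$B\ge(k-1)\Big(\frac{\tau_H}{4\Delta+8}-1\Big).$$

*Proof.* We may assume that $\tau_H>2\Delta$. Take $J=E(H)$, and for each colouring $y$ define a box of configurations by
$$A_i(y)=\Big\{c\in Q^{E_i}:\sum_{e\in E_i}y_e(c_e)\equiv\chi_i\pmod 2\Big\}.$$
Then $f_r=0$ on $A(y)$, since a configuration in agreement would give a vector that violates no node. All these boxes contain a common configuration $a^0$ with entries in $\{0,1\}$. Define $x^0$ and $R(A(y))$ from it as in Lemma 3.

Apply Lemma 4, with $M=n2^B$, to the sets $Z_{i,s}=\{y:s\notin R_i(A(y))\}$ for $i\in V$ and $s\in S_i$. Let $a$ be the configuration in which both ends of each edge $e$ hold $\xi_e$. Put $x^t=(F^a)^t(x^0)$ and $D_i^t=\widehat Z_{i,x_i^t}$. With $K$ as in Definition 4, these sets have three properties.

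- **(D1)** $D_i^0=\emptyset$, because $x^0\in R(A(y))$ for all $y$.
- **(D2)** $D_r^K=\{0,1\}^J$. Indeed $o_r(x_r^K)=1$, so $Z_{r,x_r^K}=Y$ by Lemma 3, and Lemma 4(1) applies.
- **(D3)** If $z\in D_i^{t+1}$ does not violate $i$, then $z\in D_j^t$ for some $j\in N[i]$. To see this, write $z=y(\xi)$ with $y\in Y^*$ and $x_i^{t+1}\notin R_i(A(y))$. Then $a_i\in A_i(y)$, so by closure $x_j^t\notin R_j(A(y))$ for some $j\in N[i]$.

By the theorem of Seymour & Thomas [17], one can assign to each set $X$ of at most $\tau_H$ nodes of $H$ a component $\Gamma(X)$ of $H-X$, so that $X\subseteq X'$ implies $\Gamma(X')\subseteq\Gamma(X)$. For a set $I$ of at most $\tau_H/2$ edges, let $\Gamma(I)$ be the component assigned to their endpoints. Call $z$ *$I$-hidden* if every node that it violates lies in $\Gamma(I)$. This property passes to subsets of $I$. It can also be extended to supersets:

**(H)** If $z$ is $I$-hidden, $I\subseteq I'$ and $|I'|\le\tau_H/2$, then some $I'$-hidden vector agrees with $z$ on $I$.

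For this, fix $v\in\Gamma(I')$. For each violated node, flip the edges of a path from it to $v$ within $\Gamma(I)$. These paths avoid $I$, and afterwards only $v$ can be violated.

Suppose now that $(\Delta+2)w+\Delta\le\tau_H/2$. A *witness at time $t$* is a triple $(i,I,z)$ such that $|I|\le w$, the vector $z$ is $I$-hidden, and every vector that agrees with $z$ on $I$ lies in $D_i^t$. By (D2) there is a witness $(r,\emptyset,z)$ at time $K$.

Take a witness $(i,I,z)$ at time $t+1$. Add $E_i$ to $I$, and then run the decision trees of $D_j^t$ for all $j\in N[i]$, adding each edge as it is queried. After each addition, update $z$ using (H), and answer the query from the updated vector. At most $w+\Delta+(\Delta+1)w\le\tau_H/2$ edges are involved.

The final vector $z'$ is hidden for all these edges, and agrees with every answer given. It agrees with $z$ on the original $I$, so it lies in $D_i^{t+1}$. It does not violate $i$, which is either outside $H$ or an endpoint of one of these edges. By (D3), $z'\in D_j^t$ for some $j\in N[i]$. If $I''$ is the set of edges queried by that tree, then $(j,I'',z')$ is a witness at time $t$.

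We thus reach a witness at time 0, contradicting (D1). Hence $w>(\tau_H-2\Delta)/(2\Delta+4)$. Since $w\le2(B+\log n)/(k-1)$ and $\log n\le(k-1)/8$, the bound follows. ∎

### 4.4 Decisiveness has exponential cost

On two nodes, soundness costs only a constant factor. The checks of Lemma 2 may, however, fail forever. We now show that no small iteration avoids this.

**Definition 9 (Crossing task).** Let nodes 1 and 2 be adjacent, and put $\ell=2^\nu$ and $k=16\nu+26$ for an integer $\nu\ge1$. Node 1 has input $(u,p)$ and node 2 has input $(v,q)$, where $u,v\in\{1,\dots,\ell\}$ and $p,q\in Q^\ell$. Node 1 must report 1 if $p_v=q_u$, and 0 otherwise.

There is a convergent iteration using $17\nu+27$ bits. Each of the two nodes publishes its own index and the entry selected by the other's index, and node 1 compares the entries.

**Theorem 4.** *If a decisive iteration for the crossing task uses $B$ bits, then $B\ge8\ell\log\ell/n$.*

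*Proof.* Take $J=\{1,\dots,\ell\}^2$, and note that $m=2^k-2\ge(9\ell^2)^8$. For each colouring $y$ put
$$A_1(y)=\{(u,p):y_{uv}(p_v)=0\text{ for all }v\},\qquad A_2(y)=\{(v,q):y_{uv}(q_u)=1\text{ for all }u\}.$$
On $A(y)$ the entries $p_v$ and $q_u$ have different colours, so $f_1=0$. All these boxes contain the configuration $a^0$ with $u=v=1$, $p=(0,\dots,0)$ and $q=(1,\dots,1)$. Define $x^0$ and $R(A(y))$ from it.

Apply Lemma 4, with $M=2^{nB}$, to the sets $Z_x=\{y:x\notin R(A(y))\}$ for $x\in S$. Regard $\xi$ as an $\ell\times\ell$ matrix. A *row input* for node 1 is an index $u$ together with row $u$ of $\xi$. A *column input* for node 2 is an index $v$ together with column $v$. Any such pair has answer 1, since both entries equal $\xi_{uv}$.

Call $x$ *undecided* if $\widehat Z_x\neq\{0,1\}^J$. By Lemma 4(1), an undecided state lies in some $R(A(y))$. By Lemma 3, node 1 does not output 1 in such a state. The state $x^0$ is undecided.

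Suppose that $w<\ell$. We show that, from an undecided state $x$, any chosen node can be activated alone on current data so that the new state $x'$ is undecided. A rejecting branch of the tree for $\widehat Z_x$ fixes fewer than $\ell$ cells, so it avoids some row and some column.

*Case 1: node 1 is chosen.* Give it the row input for a row $u$ that the branch avoids. Choose $z$ consistent with the branch and equal to 0 on row $u$. Every $y\in Y^*$ with $y(\xi)=z$ has $x\in R(A(y))$, because $z\notin\widehat Z_x$. For each such $y$ the chosen input lies in $A_1(y)$, so $x'\in R(A(y))$ too. Hence $z\notin\widehat Z_{x'}$.

*Case 2: node 2 is chosen.* Argue in the same way with a column that the branch avoids, setting $z$ to 1 on it.

*Case 3: another node is chosen.* Its only input is allowed by every $A(y)$, so $Z_{x'}\subseteq Z_x$.

Start at $x^0$ and activate the nodes cyclically in this way, using only row and column inputs. Every sweep is a pseudocycle and every mixture has answer 1, yet node 1 never outputs 1. This contradicts decisiveness. Hence $2nB/\log m=w\ge\ell$, and the bound follows from $\log m\ge16\log\ell$. ∎

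For $n=2$ this is tight up to a constant factor, since each node can publish its whole input in $O(\ell\log\ell)$ bits. The runs used for Theorems 3 and 4 let each node read its own state without delay. Both theorems therefore hold even if correctness is required only for such schedules.

We can now combine the four bounds.

**Theorem 5.** *For every $\Delta$ there is a constant $c$ with the following property. For every connected network $G$ with $n\ge2$ nodes, maximum degree at most $\Delta$ and treewidth $\tau$, and every integer $b\ge c\log n$,*
$$\frac{\tau b}{c}\le\mathrm{snd}(G,b)\le c\,\tau b\log\frac{2n}\tau\qquad\text{and}\qquad2^{b/c}\le\mathrm{dec}(G,b)\le2^{cb}.$$

*Proof.* The upper bounds follow from Theorems 1 and 2. If $\tau\ge8\Delta+16$, the first lower bound follows from Theorem 3 with $H=G$ and $k=\lfloor(b-1)/\Delta\rfloor$. Otherwise it follows from $\mathrm{snd}(G,b)\ge b$, as shown by the task in which a node reports its own $b$-bit input. The second lower bound follows from Theorem 4 with $\nu=\lfloor(b-27)/17\rfloor$, using $n\le2^{b/c}$. ∎

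### 4.5 Shortest paths

In the *routing task*, each link has a cost in $\{0,\dots,\Lambda\}$ that is set by a designated endpoint. A source $r$ must report whether its distance to a destination $r'$ is less than $\Lambda$. Thus $\Lambda$ plays the part of infinity in a distance-vector protocol.

**Theorem 6.** *For infinitely many $n$ there is a network with $n$ nodes and maximum degree 7, and a $\Lambda=n^{O(1)}$, for which the routing task has a convergent iteration using $O(\log n)$ bits, while the smallest sound and decisive iterations use $\Theta(n\log n)$ bits.*

*Proof.* Let $H$ be a connected cubic bipartite expander with sides $V_1$ and $V_2$. Its treewidth is linear in its size. Replace each edge by two paths of length two, whose link costs are set by the nodes of $H$. Add a binary tree with root $r$ and leaves $V_1$, and another with root $r'$ and leaves $V_2$. The size grows by a constant factor. Put $k=\lceil8\log(63n)\rceil+1$ and $\Lambda=2^k$.

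For convergence, let nodes publish their costs and run Bellman–Ford with weights $n\cdot\text{cost}+1$, truncated at $n\Lambda$. This is a finite, strictly increasing distance-vector iteration, so it converges [3]. Its value at $r$ is below $n\Lambda$ exactly when the distance is below $\Lambda$. For decisiveness, forward every node's input to $r$ along a spanning tree, using $O(nk)$ bits.

For the lower bound we restrict the inputs, which preserves soundness. Give the tree links cost 0. For each edge of $H$, its end in $V_1$ chooses $c\in Q$ and sets costs $c$ and $\Lambda-c$ on the first and second paths. Its end in $V_2$ chooses $c'\in Q$ and sets costs $\Lambda-c'$ and $c'$. The two paths then cost $\Lambda\pm(c-c')$. So the distance is below $\Lambda$ exactly when the ends of some edge disagree, and Theorem 3 gives $\Omega(n\log n)$ bits. ∎

On these networks, then, some node needs as much memory as a complete link-state database, up to a constant factor. The proof uses a router's ability to change several of its costs together.

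### 4.6 Changing only the participants

Finally, suppose that each node has a single update function, and that its only input is whether it participates. As in [2], an absent node has the state $\bot_i$, and a returning node restarts from its initial state. We write $F_i^{\mathrm{in}}$ for the update function and $F_i^{\mathrm{out}}$ for the constant $\bot_i$. A mixture is now a set of participants that includes the nodes present throughout the period and excludes those absent throughout it.

We use a result of Göös & Pitassi [18, Theorems 1 and 3, Lemma 9]. There are a function $g:\mathbb Z_4^2\to\{0,1\}$ and connected bounded-degree graphs $H$ with arbitrarily many nodes $\nu$ for which the following holds. If Alice has $\xi\in\mathbb Z_4^{E(H)}$ and Bob has $\zeta\in\mathbb Z_4^{E(H)}$, then finding a node violated by $(g(\xi_e,\zeta_e))_e$ with probability $3/4$ requires $\Omega(\nu/\log\nu)$ bits of communication.

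**Theorem 7.** *For infinitely many $n$ there is a yes/no task on a bounded-degree network with $n$ nodes, in which only nodes of degree one join and leave, that has a convergent iteration using $O(1)$ bits, while every sound iteration uses $\Omega(\sqrt n/\log n)$ bits.*

*Proof.* Attach to each node $i$ of $H$ a *client* $(i,c)$ for every $c\in\mathbb Z_4^{E_i}$, so that $n=\Theta(\nu)$. A node $r$ of $H$ must report 1 exactly when every node of $H$ has one participating client and the labels $c$ of these clients agree on every edge. The iteration described after Definition 8 adapts to this with $O(1)$ bits.

Let $F$ be sound and use $B$ bits. Bob forms a box $A$ in which client $(i,c)$ may be in or out if $\sum_{e\in E_i}g(c_e,\zeta_e)\equiv\chi_i\pmod2$, and must be out otherwise. As before, $f_r=0$ on $A$. He computes the sets
$$P_j^0=\{x_j^*(a):a\in\Sigma\},\qquad P_j^{t+1}=P_j^t\cap\Big\{F_j^c(s):c\in A_j,\ s\in\prod_{l\in N[j]}P_l^t\Big\},$$
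which decrease to limits $P_j$.

No state in $P_r$ has output 1. Suppose otherwise, so that every $P_j$ is non-empty by connectivity. Construct a run that first passes through all the fixed points and then proceeds in rounds. In each round, every node $j$ takes every value in $P_j$, using configurations in $A$ and messages from the preceding round, or from the initial phase in the first round. A returning client waits one step before it is activated. Any two consecutive rounds form a pseudocycle, so the recurring output 1 contradicts soundness.

Alice forms the configuration $a$ in which the participating clients are $(i,\xi|_{E_i})$, and computes $x=x^*(a)$. Let $\theta_j$ be the least $t$ with $x_j\notin P_j^t$, or $\infty$ if there is none. Then $\theta_j\ge1$ for all $j$, and $\theta_r<\infty$ because $o_r(x_r)=1$.

If $\theta_j$ is finite and $a_j\in A_j$, then some neighbour of $j$ has a smaller $\theta$. Otherwise $x_l\in P_l^{\theta_j-1}$ for all $l\in N[j]$, and so $x_j=F_j^{a_j}(x)\in P_j^{\theta_j}$. A finite local minimum of $\theta$ is therefore a participating client that $A$ forbids, and the node to which it is attached is violated.

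Bob can learn $\theta_j$ by asking Alice for $x_j$, at a cost of $B+O(\log n)$ bits. He finds a local minimum by Aldous's method [19]. He queries $r$ and $2\lceil\sqrt n\rceil$ random nodes, and descends through neighbours from the one with least $\theta$. With probability at least $1-e^{-2}>3/4$, the sample includes one of the $\lceil\sqrt n\rceil$ lowest nodes, with ties broken arbitrarily. The descent then ends within $\lceil\sqrt n\rceil$ steps, after which Bob stops in any case. Hence $\sqrt n\,(B+\log n)=\Omega(n/\log n)$. ∎

## 5 Conclusion

Every convergent finite-state iteration on a fixed network can be made correct under perpetual churn. For bounded degree, and memory above a large multiple of $\log n$, the worst-case cost is governed by the treewidth if nodes may abstain and is exponential if they may not.

Two quantitative gaps remain. The first is the factor $\log(2n/\tau)$ in Theorem 5. Cook, Kim & Masařík [20] remove a similar factor from certification on graphs of bounded treewidth, but we do not know whether every bounded-degree network has a routed tree with load $O(\tau)$. The second is between Theorem 7 and the $O(n)$ bits that suffice to record all the participants.

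Our lower bounds concern deterministic iterations, and their proofs rely on messages that can survive for arbitrarily long and arrive out of order. It would be useful to know how much randomisation or a known limit on message lifetimes can save. It also remains to extend Theorem 1 to networks in which the nodes that carry the routed tree may themselves leave.
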